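# THE COXETER NUMBER GOVERNS THE COMPRESSION OF CENTRES OF MASS ON COMPACT LIE GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Euclidean space, a cluster of points can be replaced by one weighted point without affecting any later computation of a centre of mass. This paper determines what is needed instead for the Karcher mean on a non-abelian compact connected Lie group, when all data lie in a fixed, suitably small ball. For accuracy $\epsilon$, the worst-case number of weighted points is of order $(\log 1/\epsilon)^{2h-2}$, and the size of an optimal deterministic summary is of order $(\log 1/\epsilon)^{2h-1}$ bits. Here $h$ is the largest Coxeter number of a simple factor. The reason is that squared distance on a compact simple Lie group satisfies a system of differential equations whose characteristic variety is the closure of the minimal special nilpotent orbit. An exact analogue of Newton's shell theorem is also proved.

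## 1. INTRODUCTION

The Euclidean centre of mass can be computed in pieces. Each part of a body is collapsed to its own centre, and the centres are averaged. This is why the medians of a triangle meet, and why averages can be merged after the data have been discarded.

On a Riemannian manifold, the Karcher mean [14] of a probability measure $\mu$ is the minimiser of

$$f_\mu(X)=\frac12\int d^2(X,Q)\,d\mu(Q). \tag{1}$$

Manton [18] gave a simple iteration for computing it on a compact Lie group. He also pointed out that the Euclidean construction, which Gal'perin [8] had carried over to spaces of constant curvature, is no longer available, and he drew a triangle in $\mathcal{SO}(5)$ whose medians miss each other. This raises a question. If a cluster cannot be collapsed to one point, how far can it be collapsed?

Practical merging rules on Lie groups keep a mean and a covariance and accept the resulting error [4]. To reach a prescribed error $\epsilon$, the standard device is to match Taylor coefficients and apply Carathéodory's theorem [17]. On a group $\mathcal G$ this uses of order $(\log 1/\epsilon)^{\dim\mathcal G}$ points. No better bound for these groups, and no lower bound, appears to have been published.

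The present paper finds the exact exponent for every non-abelian compact connected Lie group, with data confined to a ball of the size considered in [18]. The exponent is $2h-2$, where $h$ is the largest Coxeter number of a simple factor (Theorem 10). It equals 6 for $\mathcal{SO}(5)$, of dimension 10, and 58 for $E_8$, of dimension 248. The Euclidean answer corresponds to $h=1$.

The saving resembles that of the fast multipole method [9], where Laplace's equation makes most moments of a body invisible. Here the role of Laplace's equation is played by an ideal in the enveloping algebra, and the main work is to find the size of that ideal (Theorem 7). The same starting point shows that a conjugation-invariant body acts on Karcher means through exactly $\operatorname{rank}\mathcal G$ real numbers (Theorem 3).

Background on highest weight modules and primitive ideals can be found in [6, 11].

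## 2. BODIES AND THE ALGORITHM

Throughout, $\mathcal G$ is a non-abelian compact connected Lie group with Lie algebra $\mathfrak g$ and a bi-invariant metric. The metric is scaled so that the sectional curvatures lie in $[0,1/4]$ and the injectivity radius is at least $\pi$. Fix $r\in(0,\pi/2)$ and put $B=B(I,r)$. Constants may depend on $\mathcal G$, its metric and $r$, but on nothing else. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

A *body* is a probability measure with compact support in $B$. Fix a sufficiently fine finite net $X_1,\dots,X_K$ in $\bar B$, as specified in the proof of Theorem 10. Expand each $d^2(X_a\exp y,Q)$ in powers of $y\in\mathfrak g$. Let $\mathcal T_N$ be the real space of functions of $Q\in B$ spanned by the constants and the coefficients of order at most $N$.

**Algorithm 1** *Given points $Q_i\in B$ with positive weights $w_i$ summing to one, and an order $N$, compute a smaller body.*

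1. *Choose a basis $g_1,\dots,g_n$ of $\mathcal T_N$.*
2. *If at most $n$ points remain then stop.*
3. *Find $c\neq0$ with $\sum_i c_i\,g_j(Q_i)=0$ for every $j$.*
4. *Set $w:=w-sc$, where $s=\min\{w_i/c_i:c_i>0\}$. Discard points of zero weight and return to step 2.*

Notes: i) This is Carathéodory's reduction, as used in [17]. What is new is that $n$ is unexpectedly small, and is optimal up to a constant factor. ii) The integrals of the $g_j$ are preserved exactly. In exact arithmetic, bodies can therefore be merged and reduced repeatedly without the error accumulating.

### 2.1. Comparing Two Bodies

The following facts are standard [1, 14], [18, Lemmas 2 and 3]. The ball $B$ is convex, and on it the Hessian of $f_\mu$ has eigenvalues in $[r/\tan r,1]$. There is a unique Karcher mean $M(\mu)$, and it is the only zero in $B$ of

$$A_\mu(X)=\int\log(X^{-1}Q)\,d\mu(Q)=-X^{-1}\operatorname{grad}f_\mu(X). \tag{2}$$

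The iteration of [18] is $X:=X\exp A_\mu(X)$.

A substitute for $\mu$ must behave like $\mu$ whatever data are added later. Accordingly, define

$$D(\mu,\nu)=\sup_{\sigma,\,t}\ d\Big(M\big(t\mu+(1-t)\sigma\big),\,M\big(t\nu+(1-t)\sigma\big)\Big), \tag{3}$$

where $\sigma$ ranges over bodies and $t$ over $[0,1]$.

Let $P(\epsilon)$ be the least $p$ such that every body is within $D$-distance $\epsilon$ of a body with at most $p$ points. Let $S(\epsilon)$ be the least number of bits in a deterministic encoding of $\mu$ from which, given any $\sigma$ and $t$, the mean $M(t\mu+(1-t)\sigma)$ can be recovered to within $\epsilon$. No other restriction is placed on the encoding.

**Lemma 2** *Let $B_0=B(I,r/3)$. For any two bodies,*

$$\frac13\sup_{B_0}\|A_\mu-A_\nu\|\ \le\ D(\mu,\nu)\ \le\ \frac{\tan r}{r}\sup_B\|A_\mu-A_\nu\|.$$

PROOF. At the mean of $t\mu+(1-t)\sigma$, the cost of $t\nu+(1-t)\sigma$ has gradient of norm $t\|A_\mu-A_\nu\|$. The lower bound on the Hessian gives the second inequality.

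For the first, let $X\in B_0$. Since $\|A_\mu(X)\|<4r/3$, the point $Y=X\exp(-A_\mu(X)/2)$ lies in $B$. The mean of $\frac13\mu+\frac23\delta_Y$ is $X$. The cost of $\frac13\nu+\frac23\delta_Y$ has gradient of norm $\frac13\|A_\mu(X)-A_\nu(X)\|$ at $X$. Its Hessian is at most 1, so its minimiser is at least this far from $X$. □

### 2.2. Derivatives of the Squared Distance

Put $\varphi(X)=d^2(I,X)$. This is an analytic class function on $B(I,\pi)$, and $d^2(X,Q)=\varphi(Q^{-1}X)$.

Let $U$ be the enveloping algebra of $\mathfrak g_{\mathbb C}$, acting as left-invariant differential operators. Let $U_N$ be the operators of order at most $N$, and let $Z$ be the centre of $U$. Define

$$J=\{u\in U:u\varphi=0\},\qquad a_N=\dim U_N\varphi=\dim U_N/(J\cap U_N). \tag{4}$$

Every cost function (1) satisfies $uf_\mu=0$ on $B$ for all $u\in J$. The Taylor coefficients defining $\mathcal T_N$ have the form $(u\varphi)(Q^{-1}X_a)$ with $u\in U_N$, so

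$$\dim\mathcal T_N\le Ka_N+1. \tag{5}$$

## 3. AN EXAMPLE

Take $\mathcal{SO}(3)$, with distance equal to the rotation angle $\theta$. The Laplace–Beltrami operator $\mathcal L$ acts on functions of $\theta$ by $\mathcal Lg=g''+\cot(\theta/2)g'$. Direct calculation gives

$$\mathcal L\theta^2=2+2\theta\cot(\theta/2),\qquad \mathcal L^2\theta^2=-2.$$

Hence $\mathcal L^2f_\mu=-1$ on $B$ for every body, and $f_\mu-f_\nu$ is biharmonic. A biharmonic function of three variables has only $O(N^2)$ free Taylor coefficients up to order $N$. This explains why the exponent for $\mathcal{SO}(3)$ is 2 rather than 3.

For larger groups, $\varphi$ also satisfies equations that do not come from bi-invariant operators. The resulting exponents are as follows.

| Group | Dimension | Exponent $2h-2$ |
|---|---|---|
| $\mathcal{SO}(n)$, $n\ge3$ odd | $n(n-1)/2$ | $2n-4$ |
| $\mathcal{SO}(n)$, $n\ge4$ even | $n(n-1)/2$ | $2n-6$ |
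| $\mathcal{SU}(n)$ | $n^2-1$ | $2n-2$ |
| $\mathcal{S}p(n)$ | $n(2n+1)$ | $4n-2$ |
| $G_2,\ F_4$ | $14,\ 52$ | $10,\ 22$ |
| $E_6,\ E_7,\ E_8$ | $78,\ 133,\ 248$ | $22,\ 34,\ 58$ |

## 4. CHARACTERS AND THE SHELL THEOREM

Let $\mathfrak t$ be the Lie algebra of a maximal torus and $\ell$ its dimension. Let $W$ be the Weyl group and $\rho$ half the sum of the positive roots. Weights are complex linear forms on $\mathfrak t$, extended by zero on $\mathfrak t^\perp$. Those that are imaginary on $\mathfrak t$ form a Euclidean space, whose inner product is extended bilinearly and written $(\cdot,\cdot)$. The symbols $\nabla$ and $\Delta$ denote the gradient and Laplacian in the weight variable $\lambda$.

For $\|x\|<\pi$, define

$$\varpi(\lambda)=\prod_{\alpha>0}\frac{(\lambda,\alpha)}{(\rho,\alpha)},\qquad \omega_\lambda(\exp x)=\frac{\int_{\mathcal G}e^{\lambda(\operatorname{Ad}_gx)}\,dg}{\int_{\mathcal G}e^{\rho(\operatorname{Ad}_gx)}\,dg},$$

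where $dg$ is normalised Haar measure. By Harish-Chandra's integral formula [10], the denominator is the square root of the Jacobian of $\exp$, so it does not vanish. The same formula gives, for $x\in\mathfrak t$,

$$\varpi(\lambda)\,\omega_\lambda(\exp x)=\frac{\sum_w\operatorname{sgn}(w)e^{w\lambda(x)}}{\sum_w\operatorname{sgn}(w)e^{w\rho(x)}}. \tag{6}$$

When $\lambda-\rho$ is the highest weight of an irreducible representation $V_\lambda$, (6) is its character and $\varpi(\lambda)$ is its dimension.

The Taylor coefficients of $\omega_\lambda$ at $I$ are polynomials in $\lambda$, and the weights just mentioned are Zariski dense. Two familiar properties of characters therefore hold for all $\lambda$:

$$z\omega_\lambda=z(\lambda)\omega_\lambda,\qquad \int_{\mathcal G}\omega_\lambda(XgQg^{-1})\,dg=\omega_\lambda(X)\,\omega_\lambda(Q). \tag{7}$$

Here $X,Q\in B$, and $z\in Z$ is identified with a $W$-invariant polynomial $z(\lambda)$ by the Harish-Chandra isomorphism.

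Applying $\Delta$ to (6) multiplies it by $-\|x\|^2$. Since $\varpi(\rho)\omega_\rho=1$, this yields the identity on which the paper rests:

$$\varphi=-\Delta\big(\varpi(\lambda)\,\omega_\lambda\big)\Big|_{\lambda=\rho}. \tag{8}$$

Put $m(X)=\nabla\omega_\lambda(X)|_{\lambda=\rho}$. Derivatives of this kind are known as moment functions in the theory of hypergroups [20].

**Theorem 3 (Shell Theorem)** *For $X,Q\in B$,*

$$\int_{\mathcal G}d^2(X,gQg^{-1})\,dg=d^2(X,I)+d^2(Q,I)-2\big(m(X),\overline{m(Q)}\big). \tag{9}$$

*Two conjugation-invariant bodies satisfy $D(\mu,\nu)=0$ if and only if $\int m\,d\mu=\int m\,d\nu$. These are exactly $\ell$ independent real conditions. In particular, every such body has an exact substitute made of at most $\ell+1$ conjugacy classes.*

PROOF. Evaluating (8) at $I$ shows that $\Delta\varpi(\rho)=0$. Thus $-\varphi$ is obtained from $\omega_\lambda$ by applying $\Delta+2(\nabla\varpi(\rho),\nabla)$ at $\rho$. Apply this operator to the product formula in (7), with $Q^{-1}$ in place of $Q$. Since $\omega_\rho=1$ and $m(Q^{-1})=\overline{m(Q)}$, the result is (9).

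If $z(\rho)=0$, then $z$ annihilates constants, and differentiating the first identity in (7) gives $zm=\nabla z(\rho)$. These gradients span the whole weight space because $\rho$ is regular. Hence $(v,m)$ is constant on a neighbourhood of $I$ only when $v=0$. The criterion for $D(\mu,\nu)=0$ now follows from (9) and Lemma 2.

Let $w_0$ be the longest element of $W$. From $\omega_\lambda(Q^{-1})=\omega_{-w_0\lambda}(Q)$ it follows that $\overline{m}=-w_0m$. So $m$ takes values in a real space of dimension $\ell$, which it affinely spans by the previous paragraph. Carathéodory's theorem gives the last assertion. □

On $\mathcal{SO}(3)$, for instance, $m=\theta\cot(\theta/2)-2$. The average of this single function determines the effect of an isotropic cloud of rotations about $I$ on every Karcher mean in $B$.

## 5. DIFFERENTIAL EQUATIONS AND THE COXETER NUMBER

In this section $\mathfrak g$ is simple. Only the germ of $\varphi$ at $I$ matters, so $\mathcal G$ may be taken simply connected. Let $n_+$ be the number of positive roots. The Coxeter number is $h=2n_+/\ell$, and the highest root has height $h-1$.

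For $u\in U$ put $\tau(u)=(u\varphi)(I)$. Let $t_\lambda(u)$ be the polynomial in $\lambda$ that interpolates the trace of $u$ on $V_\lambda$. By (8),

$$\tau(u)=-\Delta t_\lambda(u)\big|_{\lambda=\rho}. \tag{10}$$

In particular, $\tau(uv)=\tau(vu)$. By analyticity, $u\in J$ if and only if $\tau(vu)=0$ for all $v\in U$. Therefore $J$ is a two-sided ideal.

Let $\mathfrak m=\{z\in Z:z(\rho)=0\}$. Since $t_\lambda(vz)=z(\lambda)t_\lambda(v)$, (10) shows that

$$\mathfrak m^3\subset J. \tag{11}$$

Call a weight *doubly singular* if it is orthogonal to at least two positive roots. Infinitesimal characters are labelled so that $V_\lambda$ has infinitesimal character $\lambda$. The next lemma is the step that depends on the cost being *squared* distance.

**Lemma 4** *Let $L$ be a simple highest weight module with $JL=0$, and let $F$ be a finite-dimensional module. No composition factor of $L\otimes F$ has a doubly singular infinitesimal character.*

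PROOF. Let $\kappa$ be doubly singular. Invariant polynomials separate $W$-orbits. Hence there is $z\in Z$ with $z(\kappa)\ne0$ that vanishes to order three at every point $\rho+\eta$ which is not doubly singular, where $\eta$ runs over the weights of $F$.

Let $\iota:U\to U\otimes\operatorname{End}F$ be the homomorphism describing the action on a tensor product with $F$. It suffices to prove $\iota(z)\in J\otimes\operatorname{End}F$, for then $z$ annihilates $L\otimes F$. Equivalently, it must be shown that

$$(\tau\otimes\operatorname{tr})\big(b\,\iota(z)\big)=0\quad\text{for all } b\in U\otimes\operatorname{End}F. \tag{12}$$

Both $\tau\otimes\operatorname{tr}$ and $\iota(z)$ are invariant under conjugation. By averaging, $b$ may be assumed invariant too.

For dominant integral $\lambda$ far from the walls, $V_\lambda\otimes F=\bigoplus_\eta V_{\lambda+\eta}\otimes F_\eta$, where $F_\eta$ is the weight space. The element $b$ acts on each multiplicity space, with trace $b_\eta(\lambda)$ say. Thus

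$$(t_\lambda\otimes\operatorname{tr})\big(b\,\iota(z)\big)=\sum_\eta\varpi(\lambda+\eta)\,z(\lambda+\eta)\,b_\eta(\lambda). \tag{13}$$

Each $b_\eta$ is a polynomial. To see this, let $v_\lambda$ be the highest weight vector and $\mathfrak n^-$ the span of the negative root spaces. The map $f\mapsto v_\lambda\otimes f$ from $F$ to $(V_\lambda\otimes F)/\mathfrak n^-(V_\lambda\otimes F)$ is onto, and is bijective by counting dimensions. It identifies $F_\eta$ with the multiplicity space of $V_{\lambda+\eta}$. For fixed $u\in U$, the Poincaré–Birkhoff–Witt theorem gives $uv_\lambda=\sum_jp_j(\lambda)y_jv_\lambda$, with fixed polynomials $p_j$ and fixed $y_j\in U(\mathfrak n^-)$. In the quotient, $y_jv_\lambda\otimes f=v_\lambda\otimes y_j^Tf$, where $T$ is the antipode. So the matrix of $b$ is polynomial in $\lambda$, and (13) holds for all $\lambda$.

Every term of (13) has zero Laplacian at $\lambda=\rho$, as the following three cases show.

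* If $\rho+\eta$ is orthogonal to at most one positive root, then $z(\lambda+\eta)$ vanishes to order three.
* If it is orthogonal to three or more, then $\varpi(\lambda+\eta)$ vanishes to order three.
* If it is orthogonal to exactly two, $\alpha$ and $\beta$, then $(\alpha,\beta)=0$, since otherwise a reflection would produce a third. The Taylor expansion of the term has no part of degree below two, and its quadratic part is a multiple of $(\lambda-\rho,\alpha)(\lambda-\rho,\beta)$. This polynomial is harmonic.

By (10), this proves (12). □

The Coxeter number enters through a count of hyperplanes due to Orlik, Solomon and Terao [19]. A short proof is included.

**Lemma 5** *A non-zero polynomial that vanishes at all doubly singular weights has degree at least $n_+-h+1$.*

PROOF. Assume the degree is less than $n_+$. Then the polynomial does not vanish identically on some root hyperplane $\alpha^\perp$. Its restriction vanishes on one hyperplane of $\alpha^\perp$ for each plane spanned by $\alpha$ and another root. It remains to count these planes.

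Suppose they contain $k_1,\dots,k_s$ positive roots. Then $\sum_i(k_i-1)=n_+-1$. The sum of the orthogonal projections onto the root lines commutes with $W$, so it is the scalar $n_+/\ell=h/2$. Hence $\sum_{\beta>0}\cos^2\angle(\alpha,\beta)=h/2$. The root lines in the $i$th plane are equally spaced, so those other than $\mathbb R\alpha$ contribute $k_i/2-1$ to this sum. Therefore $\sum_i(k_i-2)=h-2$. Subtraction gives $s=n_+-h+1$. □

The next proof uses the standard techniques of translation and character polynomials [11].

**Lemma 6** *A simple highest weight module $L$ with $JL=0$ has Gelfand–Kirillov dimension at most $h-1$.*

PROOF. Let $R=\sum_w\operatorname{sgn}(w)e^{w\rho}$ be the formal Weyl denominator. The character of a simple highest weight module with infinitesimal character $\kappa$, multiplied by $R$, is an integer combination of the $e^{w\kappa}$. By (11), $L$ has infinitesimal character $\rho$. So there are integers $c_w$ such that

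$$R\operatorname{ch}L=C(\rho),\qquad\text{where } C(\lambda)=\sum_wc_we^{w\lambda}.$$

Let $\mathcal K$ be the rational span of $R\operatorname{ch}L'$, as $L'$ runs over the composition factors of all the modules $L\otimes F$. This space is stable under multiplication by finite-dimensional characters, hence by all $W$-invariant finite sums of exponentials of integral weights. It is also stable under extracting the terms whose exponents lie in one $W$-orbit. By Lemma 4, none of its elements has a doubly singular exponent.

The first step is to show that $C(\kappa)\in\mathcal K$ for every integral $\kappa$. Let $\lambda,\kappa$ be integral weights in one closed Weyl chamber, with $C(\lambda)\in\mathcal K$. Then

$$C(\lambda)\sum_{y\in W}e^{y(\kappa-\lambda)}=\sum_{y\in W}C\big(\lambda+y(\kappa-\lambda)\big)\in\mathcal K.$$

If $\lambda+y(\kappa-\lambda)=w\kappa$, comparing lengths gives $(\lambda,w\kappa)=(\lambda,\kappa)$. As the two weights share a closed chamber, this forces $w\kappa\in W_\lambda\kappa$, where $W_\lambda$ is the stabiliser of $\lambda$. Each point of $W_\lambda\kappa$ does occur, by taking $y\in W_\lambda$. Extracting the orbit $W\kappa$ therefore shows that $\mathcal K$ contains a combination, with positive coefficients, of the $C(\kappa')$ for $\kappa'\in W_\lambda\kappa$.

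With $\lambda$ regular, this spreads membership in $\mathcal K$ to all integral weights of its closed chamber. With $\lambda$ on just one wall and $\kappa$ regular, it then carries membership across that wall. Starting from $\rho$, every chamber is reached.

It follows that $C(\kappa)=0$ whenever $\kappa$ is integral and doubly singular. Let $\operatorname{ht}$ be the linear form equal to 1 on each simple root. The polynomials

$$q_j(\kappa)=\sum_wc_w\operatorname{ht}(w\kappa)^j$$

vanish at these weights, and so, by Zariski density, on every intersection of two root hyperplanes. Lemma 5 gives $q_j=0$ for $j<n_+-h+1$.

Now substitute $e^\kappa\mapsto e^{t\operatorname{ht}\kappa}$ and let $t\downarrow0$. Then $C(\rho)=O(t^{n_+-h+1})$, while $R\asymp t^{n_+}$. Write $L_j$ for the sum of the weight spaces at height $j$ below the highest weight. It has been shown that

$$\sum_j e^{-tj}\dim L_j=O(t^{1-h}).$$

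Taking $t=1/N$ gives $\sum_{j\le N}\dim L_j=O(N^{h-1})$. Since $U_N$ lowers height by at most $(h-1)N$, the lemma follows. □

For an ideal $\mathfrak p\subset U$, let $\mathcal V(\mathfrak p)\subset\mathfrak g_{\mathbb C}^*$ be the common zero set of the principal symbols of its elements. The function $\dim U_N/(\mathfrak p\cap U_N)$ is eventually a polynomial in $N$ of degree $\dim\mathcal V(\mathfrak p)$. Four published results are needed.

**(a)** A prime ideal of $U$ that meets $Z$ in a maximal ideal is primitive [6, Section 8.5]. Every primitive ideal is the annihilator of a simple highest weight module $L$ [7].

**(b)** For such a module, $\dim\mathcal V(\operatorname{Ann}L)$ is twice the Gelfand–Kirillov dimension of $L$ [12].

**(c)** If the infinitesimal character of $L$ is integral, then $\mathcal V(\operatorname{Ann}L)$ is the closure of a nilpotent orbit that is special in Lusztig's sense [2, 3].

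**(d)** There is a unique minimal non-zero special orbit $\mathcal O$ [13, Section 1.3]. By the tables in [5], its dimension is $2h-2$. (In types $A$, $D$, $E$ it is the minimal nilpotent orbit. In types $B_n$, $C_n$, $F_4$, $G_2$ its dimension is $4n-2$, $4n-2$, $22$, $10$.)

**Theorem 7** *If $\mathfrak g$ is simple, then $\mathcal V(J)=\overline{\mathcal O}$, and consequently $a_N\asymp N^{2h-2}$.*

PROOF. Since $U$ is Noetherian, $J$ contains a finite product of prime ideals $\mathfrak p_i$, each of which contains $J$. Hence $\mathcal V(J)=\bigcup_i\mathcal V(\mathfrak p_i)$.

By (11), each $\mathfrak p_i$ contains $\mathfrak m$. By (a), it is the annihilator of a simple highest weight module with infinitesimal character $\rho$. Lemma 6 and (b) give $\dim\mathcal V(\mathfrak p_i)\le2h-2$. By (c) and (d), each $\mathcal V(\mathfrak p_i)$ is either $\{0\}$ or $\overline{\mathcal O}$.

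If all were $\{0\}$, then $U\varphi$ would be finite-dimensional. By complete reducibility and (11), it would be a sum of trivial modules. Then $\varphi$ would be constant, which is false. □

## 6. OPTIMALITY PROOF

Theorem 7 counts independent derivatives. A lower bound on compression requires more, namely that many of them can be detected at accuracy exponentially small in $N$. Two lemmas prepare for this.

**Lemma 8** *Let $\mathfrak g$ be simple. There is a constant $c_0$ such that, with $N'=(h-1)N+c_0$, the bilinear form $\tau(vu)$ on $U_{N'}\times U_N$ has rank $a_N$.*

PROOF. By Kostant's theorems [16], $U=Z\mathcal H$, where $\mathcal H$ is the symmetrisation of the harmonic polynomials. Moreover, the isotypic component of $\mathcal H$ with highest weight $\Lambda$ lies in degrees at most $\operatorname{ht}\Lambda$.

The representations in $U_N$, and their duals, have highest weights of height at most $(h-1)N$. The form is invariant, so $U_N$ pairs to zero with all isotypic components of $U$ of greater height. Choose $c_0$ with $Z=(Z\cap U_{c_0})+\mathfrak m^3$. By (11), the remaining components lie in $U_{N'}+J$. Thus an element of $U_N$ that pairs to zero with $U_{N'}$ pairs to zero with $U$, and lies in $J$. □

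**Lemma 9** *Fix a holomorphic chart of the complexification $\mathcal G_{\mathbb C}$ centred at $I$, a polydisc $\mathcal P$ about $0$ in this chart, and a ball $B_1\subset\mathcal G$ about $I$ contained in $\mathcal P$. For each $C$ there is $C'$ such that the following holds for all $N\geq1$. If $g$ is holomorphic on $\mathcal P$, is bounded by $e^{CN}$, and has a Taylor coefficient of order at most $CN$ and modulus at least $e^{-CN}$, then $\sup_{B_1}|g|\ge e^{-C'N}$.*

PROOF. Use exponential coordinates. For a fixed small $s>0$, each point $x+iy$ with $x,y\in\mathfrak g$ much smaller than $s$ and $y\neq0$ lies near the centre of the disc $\zeta\mapsto x+\zeta sy/\|y\|$, $|\zeta|\le1$. The real diameter of this disc lies in $B_1$. The two-constants theorem in one variable gives a fixed $\vartheta\in(0,1)$ such that

$$|g|\le\Big(\sup_{B_1}|g|\Big)^{\vartheta}e^{(1-\vartheta)CN}$$

on a fixed complex neighbourhood of $I$. Cauchy's estimates on that neighbourhood complete the proof. □

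**Theorem 10 (Optimal Compression)** *Let $\mathcal G$ be a non-abelian compact connected Lie group, metrised as in Section 2, and let all bodies be supported in $B(I,r)$ with $r<\pi/2$. Let $h$ be the largest Coxeter number of a simple ideal of $\mathfrak g$. As $\epsilon\to0$,*

$$P(\epsilon)\asymp\Big(\log\frac1\epsilon\Big)^{2h-2},\qquad S(\epsilon)\asymp\Big(\log\frac1\epsilon\Big)^{2h-1}.$$

*For finitely supported bodies, Algorithm 1 with a suitable $N\asymp\log(1/\epsilon)$ attains the bound on the number of points.*

PROOF. *Upper bound for $P$.* Near $I$, the group is a product of a torus and simple groups, and $\varphi$ is the sum of their squared distance functions. The torus term is a quadratic polynomial. Theorem 7 and (5) therefore give $\dim\mathcal T_N=O(N^{2h-2})$.

The function $\varphi$ is analytic near the compact set $\bar B(I,2r)$. So there is $s>0$ such that $y\mapsto d^2(X\exp y,Q)$ extends holomorphically to the complex ball $\|y\|<4s$, with a bound uniform in $X,Q\in\bar B$. Choose the net so that the balls $B(X_a,s)$ cover $\bar B$.

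By Carathéodory's theorem, any body $\mu$ has the same integrals on $\mathcal T_N$ as a body $\nu$ with at most $\dim\mathcal T_N$ points. For finitely supported $\mu$, Algorithm 1 produces such a $\nu$. Then $f_\mu-f_\nu$ vanishes to order $N$ at every $X_a$. The Schwarz lemma and Cauchy's estimates give $\|A_\mu-A_\nu\|=O(2^{-N})$ on $B$. By Lemma 2, an order $N=O(\log1/\epsilon)$ achieves $D(\mu,\nu)\le\epsilon$.

*From points to bits.* Take a substitute of accuracy $\epsilon/2$ with $p=P(\epsilon/2)$ points. For a small constant $c$, round its points to accuracy $c\epsilon$ within $B$, and its weights to accuracy $c\epsilon/p$, keeping them non-negative with sum one. Since $\log(X^{-1}Q)$ is bounded and Lipschitz on $B\times B$, Lemma 2 shows that the extra error is at most $\epsilon/2$. As $\log p=O(\log1/\epsilon)$,

$$S(\epsilon)=O\big(P(\epsilon/2)\log1/\epsilon\big). \tag{14}$$

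This gives the upper bound for $S$. It also reduces both lower bounds to the one for $S$.

*An integrality property.* The bodies constructed below lie near $I$ in the simple subgroup with Coxeter number $h$. Squared distance on that subgroup agrees near $I$ with squared distance on $\mathcal G$, so the construction may be carried out assuming $\mathcal G$ simple. The letter $C$ denotes constants that may increase from line to line.

Take a Chevalley basis $e_\alpha,H_j$ of $\mathfrak g_{\mathbb C}$, and use the chart

$$\gamma(z)=\prod_{\alpha<0}\exp(z_\alpha e_\alpha)\prod_{j=1}^{\ell}\exp\big(\log(1+z_j)H_j\big)\prod_{\alpha>0}\exp(z_\alpha e_\alpha).$$

In this basis, the entries of $\operatorname{Ad}\gamma(z)^{\pm1}$ are power series with integer coefficients. Define

$$k(z,w)=\operatorname{tr}\Big[\log\operatorname{Ad}\big(\gamma(w)^{-1}\gamma(z)\big)\Big]^2=\sum_{a,b}k_{ab}\,z^aw^b.$$

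This function is holomorphic and bounded on $\mathcal P\times\mathcal P$ for a small polydisc $\mathcal P$. The metric is a multiple of the Killing form, so on $\mathcal G\times\mathcal G$ the function $k$ is a fixed non-zero multiple of $d^2$. Fix a ball $B_1\subset B_0$ about $I$ inside $\mathcal P$.

The series for the logarithm shows that $\operatorname{lcm}(1,\dots,j)^2k_{ab}$ is an integer whenever $|a|+|b|\le j$. By Chebyshev's estimate, $\operatorname{lcm}(1,\dots,j)\le e^{Cj}$. By Cauchy's estimates, $|k_{ab}|\le C^{1+|a|+|b|}$.

The matrix $(k_{ab})$ with $|a|\le N$ and $|b|\le N'$ represents the form in Lemma 8, up to changes of basis and a scalar. So it has rank $a_N$. After deleting the row $a=0$ and the column $b=0$, it still has a non-singular square submatrix of size $n=a_N-2$.

This submatrix has norm at most $e^{CN}$. By integrality, its determinant has modulus at least $e^{-CNn}$. Hence at least $n/2$ of its singular values are at least $e^{-3CN}$.

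For a vector $\xi$ indexed by the chosen rows, put

$$g_\xi(w)=\sum_a\xi_a\sum_bk_{ab}w^b,$$

where the inner sum is over all $b$. There is thus a complex subspace $E$ of dimension $p\ge n/2$ with the following property. For every unit $\xi\in E$, the function $g_\xi$ has a Taylor coefficient of order between 1 and $N'$ and modulus at least $e^{-CN}$. Also $|g_\xi|\le e^{CN}$ on $\mathcal P$. Lemma 9 yields

$$\sup_{Q\in B_1}|g_\xi(Q)-g_\xi(I)|\ge e^{-CN}\qquad(\xi\in E,\ \|\xi\|=1). \tag{15}$$

*A large separated family.* Choose unit vectors $\xi_j\in E$ and points $Q_j\in B_1$ for $j=1,\dots,p$ in turn. First require $g_{\xi_j}(Q_i)=g_{\xi_j}(I)$ for all $i<j$, which imposes fewer than $p$ linear conditions on $\xi_j$. Then use (15) to obtain $|g_{\xi_j}(Q_j)-g_{\xi_j}(I)|\ge e^{-CN}$.

Consider the bodies

$$\mu_s=\delta_I+\sum_{j=1}^ps_j(\delta_{Q_j}-\delta_I),\qquad s_j\in e^{-N}\mathbb Z\cap[0,1/p].$$

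Since $p\asymp N^{2h-2}$, there are at least $e^{Np/2}$ of them when $N$ is large. If $s\ne s'$ and $j$ is the last index at which they differ, then

$$\Big|\int g_{\xi_j}\,d(\mu_s-\mu_{s'})\Big|=|s_j-s_j'|\,\big|g_{\xi_j}(Q_j)-g_{\xi_j}(I)\big|\ge e^{-CN}.$$

The integral is a linear combination, with coefficient vector $\xi_j$, of Taylor coefficients of orders $1$ to $N$ of

$$\Psi(z)=\int k(z,\cdot)\,d(\mu_s-\mu_{s'}).$$

The function $\Psi$ is bounded on $\mathcal P$ by a constant. Lemma 9, applied to $\Psi-\Psi(0)$, shows that $f_{\mu_s}-f_{\mu_{s'}}$ varies by at least $e^{-CN}$ on $B_1$. Its gradient is therefore at least $e^{-CN}$ somewhere in $B_1$. By Lemma 2, $D(\mu_s,\mu_{s'})\ge e^{-CN}$.

Take $N=\lfloor c\log(1/\epsilon)\rfloor$, with $c$ so small that $e^{-CN}>2\epsilon$. Two bodies with the same encoding are within $D$-distance $2\epsilon$, so all the $\mu_s$ have different encodings. Hence

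$$S(\epsilon)\ge Np/2\asymp(\log1/\epsilon)^{2h-1}.$$

The lower bound for $P$ follows from (14). □

The last step is a packing argument in the style of [15], and bounding a determinant from below by integrality is a device borrowed from transcendence theory. For comparison, the full class of bounded holomorphic functions of $\dim\mathcal G$ variables needs of order $(\log1/\epsilon)^{\dim\mathcal G+1}$ bits on a smaller domain [15].

## 7. CONCLUSION

This paper determined how far a body can be collapsed without disturbing Karcher means, for data in a fixed ball of normalised radius below $\pi/2$ in a non-abelian compact connected Lie group. Conjugation-invariant bodies reduce exactly to $\operatorname{rank}\mathcal G$ numbers. General bodies require, in the worst case, of order $(\log1/\epsilon)^{2h-2}$ weighted points. Both results follow from writing squared distance as a second derivative of Weyl's character formula. The dependence of the constants on the group and on the radius has not been estimated.
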